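# Decision Trees for Cluttered Geometric Scenes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Arkin, Meijer, Mitchell, Rappaport and Skiena showed that ⌈lg k⌉ point probes identify which one of k polygons is present in a scene, provided the polygons are in fixed position, are non-degenerate, and have a common interior point. We keep these assumptions, allow the scene to be the union of several of the polygons, and ask how many probes it takes to name just one that is present. For convex polygons the answer is still ⌈lg k⌉. For simple polygons we show that the worst-case answer is Θ(√k), and that it is Θ(min{√k, lg n}) if the polygons have at most n vertices in total. If at most t = k^{o(1)} polygons are present, the worst-case answer is (1+o(1)) t lg k, which is the number of bits needed to list all t of them. Finally, randomized strategies with bounded error can require Ω((k/lg²k)^{1/3}) probes.

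## 1. Introduction

A recognition system is given a *library* S of k ≥ 2 models and examines an image by asking, one point at a time, whether that point is covered. Arkin et al. [3] studied this process for images that contain exactly one model. Call S *admissible* if it consists of closed simple polygons in fixed position, no two edges have more than one point in common, and some point p is interior to every polygon. Theorem 1 of [3] says that an admissible library has a decision tree of height ⌈lg k⌉, however complicated its polygons are.

We ask what becomes of this theorem in the presence of clutter. A *scene* is now a nonempty subset D ⊆ S. A probe at a point z is a *hit* if z lies in some polygon of D, and a *miss* otherwise. We cannot hope to recover D, since a model inside another is invisible. So we make the weakest request: the leaf of the decision tree reached by D must name *some* member of D.

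Let h_t(S) be the least height of a tree that does this for all scenes of at most t models, and let h(S) = h_k(S). Let H(k,t) and H(k) be the maxima of these quantities over admissible libraries of k models. Every one-model scene needs its own leaf, so all of them are at least ⌈lg k⌉.

The strategy of [3] probes a cell covered by half of the models and recurses on one half. In clutter, the other half does not go away. Its members may be present too, and may be the cause of any later hit. We determine what this costs.

**Main results.** All libraries below are admissible.

- Every library has h(S) ≤ √(8k) + 4, and this is optimal up to a constant factor: H(k) = Θ(√k).
- For libraries with at most n ≥ 3k vertices in total, the worst case is Θ(min{√k, lg n}). Convex libraries have h(S) = ⌈lg k⌉.
- If t = k^{o(1)}, then H(k,t) = (1+o(1)) t lg k. Thus allowing a second model into the scene asymptotically doubles the cost of naming one. If t ≤ k^{1/2−ε} for a fixed ε > 0, then H(k,t) = Θ(t lg k).
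- On some libraries, a randomized strategy that succeeds with probability 2/3 on every scene needs Ω((k/lg²k)^{1/3}) probes.

**Motivation.** Naming one object is the first step in interpreting an image of a pile of parts. If arbitrary subsets of the library could be tested, binary search would do this in ⌈lg k⌉ tests, no matter how many models were present. For a single model, the theorem of [3] says that the cells of an admissible arrangement are as good as arbitrary subsets. Our results show that for several models they can be exponentially worse.

**Relation with previous work.** We know of no earlier bounds for this problem. The extension of [3] to concept classes [2] still has one model in the scene. Nowak's generalized binary search [12] uses a connectivity condition that abstracts non-degeneracy, and it identifies a single hypothesis from a known list.

With unrestricted tests, our problem is *single element recovery*, whose adaptivity was studied by Assadi, Chakrabarty and Khanna [4]. Group testing has been considered with tests restricted to paths in a graph [8], and to boxes containing point items [6]. Those works seek all of the defective items with tests fixed in advance.

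Several of our tools adapt ideas from elsewhere.

- The count in Theorem 2 is modeled on the encoding of minimal fragments by Park and Pham [13].
- The weight splitting in Theorem 3 follows Gilbert and Moore [9]. Vorobyev [14] proves a bound of similar form for unrestricted group testing.
- Our hard libraries imitate reversible pebbling [5], which Chan [7] related to decision trees for search problems.
- Lemma 3 is a fractional version of the fault propagation of Leighton and Maggs [10].
- Hiding a random walk from a randomized algorithm goes back to Aldous [1].

## 2. Probing Along a Ray

Let S be admissible, with n vertices in total. As in [3], take a ray from p that passes through no vertex of the arrangement. Walk along it from infinity toward p, and record the set of models that contain each successive piece of the ray. This gives a sequence

$$\emptyset=S_0,\ S_1,\ \dots,\ S_N=S,\qquad N\le n .$$

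By non-degeneracy, consecutive sets differ in exactly one model. To *probe index a* is to probe a point of the a-th piece; this is a hit if and only if S_a ∩ D ≠ ∅. Index 0 is known to miss, and index N is known to hit. If a misses and a+1 hits, then the single model in S_{a+1} ∖ S_a is present.

**Theorem 1** *An admissible library with n vertices has h(S) ≤ ⌈lg n⌉. If its polygons are convex, then h(S) = ⌈lg k⌉.*

**Proof.** Keep an index that misses and a larger index that hits, and bisect until they are adjacent. This takes ⌈lg N⌉ probes. The boundary of a convex model is crossed exactly once, so N = k in the convex case. □

In general the walk can be exponentially long in k. To shorten it, note that a miss proves a set of models absent, and so settles every index whose set consists of absent models. We show that a few well-chosen misses always create many such shortcuts.

**Theorem 2** *An admissible library of k models has h(S) ≤ √(8k) + 4.*

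**Proof.** The strategy has two stages. The first makes the sets of the walk small.

Put w = ⌈√(k/2)⌉ and E = ∅. As long as some index a has |S_a ∖ E| ≥ w, probe the least such index. It has |S_a ∖ E| = w exactly. On a miss, add S_a to E and repeat. On a hit, set v = a and end the stage. If the stage ends without a hit, set v = N.

Suppose there were j misses. Then we have used at most j+1 probes, E is disjoint from D, and S ∖ E has k′ = k − jw members. For 0 ≤ a ≤ v, put T_a = S_a ∖ E. We have |T_a| ≤ w, index a hits if and only if T_a meets D, and v is known to hit.

For W ⊆ S ∖ E, let ℓ(W) be the largest a ≤ v with T_a ⊆ W. Define the *shortcut sequence* of W by

$$a_0=\ell(W),\qquad a_{i+1}=\ell\bigl(W\cup T_{a_i+1}\bigr)\quad\text{while } a_i<v .$$

It is strictly increasing and ends at v. It has two properties.

(A) *Every term a satisfies ℓ(W ∪ T_a) = a.* Indeed, a = ℓ(W′) for some W′ ⊇ W. Hence W ∪ T_a ⊆ W′, and a ≤ ℓ(W ∪ T_a) ≤ ℓ(W′) = a.

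(B) *If W ∩ D = ∅ and the term a_m is known to hit, then ⌈lg m⌉ further probes name a present model.* The term a_0 must miss, so bisection finds i such that a_i misses and a_{i+1} hits. The set T_{a_{i+1}} lies in W ∪ T_{a_i+1}, while W ∪ T_{a_i} is disjoint from D. So the one model that enters the walk at index a_i+1 is present.

Put q = ⌊√k′⌋ + 1 and M = 2^{w+q}. Call W *long* if its shortcut sequence has more than M terms after a_0. A *chain* is a sequence of indices c_1, …, c_m with associated sets W_0 = ∅ and W_i = W_{i−1} ∪ T_{c_i}, such that each W_{i−1} is long and c_i is one of its terms a_1, …, a_M.

We claim that some chain of length m < q, possibly empty, ends in a set W_m that is not long. If not, there are M^q chains of length q. On the other hand, a chain can be read backward. By (A), the set W_i determines c_i = ℓ(W_i). The set W_{i−1} is then obtained by deleting a subset of T_{c_i}, for which there are at most 2^w choices. There are at most 2^{k′} choices of W_q. So the number of chains of length q is at most

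$$2^{k'+wq}<2^{q^2+wq}=M^q ,$$

a contradiction.

In the second stage, take such a chain and probe c_1, …, c_m in order. If c_i is the first hit, then W_{i−1} is disjoint from D, and we apply (B) to W_{i−1} and its term c_i. If all the probes miss, we apply (B) to W_m and its last term v. In both cases, (B) uses at most lg M = w+q probes.

Since 2√k′ ≤ w + k′/w, the total number of probes is at most

$$(j+1)+(q-1)+(w+q)\le j+w+2\sqrt{k'}+2\le \frac kw+2w+2\le\sqrt{8k}+4. \qquad\square$$

When few models are present, we can instead halve a weighted set of possible scenes.

**Theorem 3** *Let S be an admissible library of k models, let 1 ≤ t ≤ k, and put Λ = lg(ek/t). Then h_t(S) ≤ t(Λ + √(8Λ) + 3).*

**Proof.** There are at most 2^{tΛ} scenes of at most t models. Give each of them weight 1, and discard a scene as soon as it contradicts an answer. We maintain an index v that is known to hit, initially N. Put R = ⌈√(2Λ)⌉.

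A *round* goes as follows. Let Z be the total weight, and let f(a) be the weight of the scenes that meet S_a. Since f(0) = 0 and f(v) = Z, some a < v has f(a) < Z/2 ≤ f(a+1). Then S_{a+1} = S_a ∪ {x} for a model x, which we call the *pivot*.

Let J consist of the scenes that meet S_{a+1} but not S_a. They all contain x, and their total weight is f(a+1) − f(a). Put

$$\theta=\frac{Z/2-f(a)}{f(a+1)-f(a)}\in(0,1].$$

If θ ≥ 1/2, multiply the weights in J by θ and probe a+1. Otherwise, multiply them by 1−θ and probe a. In each case, either answer leaves total weight at most Z/2.

When a model x has been the pivot R times, we *retire* it. Let c ≤ v be the least index with x ∈ S_c, and probe c−1 and c. There are three outcomes.

- If c−1 misses and c hits, name x and stop.
- If both miss, every scene containing x is discarded.
- If c−1 hits, set v = c−1. Now x occurs in none of S_0, …, S_v.

In no case is x a pivot again.

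The true scene loses weight only when the pivot is one of its members, and then by a factor of at most 2. Its weight is therefore always at least 2^{−tR}. The total weight halves in every round, so the procedure must stop within t(Λ+R) rounds, and it stops only by naming a present model. There is at most one retirement for every R rounds. The number of probes is thus at most

$$t(\Lambda+R)(1+2/R)\le t\bigl(\Lambda+\sqrt{8\Lambda}+3\bigr). \qquad\square$$

**Remarks.**

1. Theorems 2 and 3 use only a walk that starts at the empty set, changes one model at a time, and ends at a known hit. They hold for objects of any shape and dimension that admit such a walk.
2. Suppose that a non-degenerate library has no common point, but that s points stab the interiors of its polygons. We may take these points to lie in open cells. After s−1 probes, one of them is known to hit, and we can take the ray from there. So Theorems 2 and 3 hold with an additional s−1 probes.

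## 3. Models That Hide Each Other's Boundaries

The strategies above succeed by finding an exposed piece of boundary. For a lower bound, we arrange that the boundary of one present model is covered by a second, the boundary of the second by a third, and so on.

Consider a graph with levels V_1, …, V_t of b nodes each, where t ≥ 2. Edges go from each level to the next. Every node has at most Δ successors and at most Δ predecessors, where Δ ≥ 2. A *track* is a path γ = (x_1, …, x_t) with x_i ∈ V_i.

Each node x will give two nearly equal models, P_x and Q_x. A track γ then gives two *disjoint* scenes,

$$P_\gamma=\{P_{x_1},\dots,P_{x_t}\},\qquad Q_\gamma=\{Q_{x_1},\dots,Q_{x_t}\}.$$

A correct decision tree must send these two scenes to different leaves. Let K be the open square (−1,1)², and let p be its center.

**Lemma 1** *There is an admissible library of 2tb rectilinear polygons Q_x ⊂ P_x, each with at most (14Δ)^{2t} vertices, together with sets U_x ⊇ P_x for x ∉ V_1 and sets B_x ⊆ U_x for x ∈ V_t, such that:*

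*(a) K ⊆ Q_x for every x ∈ V_1.*

*(b) A point outside K lies in at most 4Δ of the sets U_x of any one level. Any point lies in at most three of the sets B_x.*

*(c) For every track γ, the scenes P_γ and Q_γ give the same answer at every point outside B_{x_t}.*

**Proof.** We construct the polygons P_x level by level, each with p in its interior. No line will support edges of two different polygons, which guarantees non-degeneracy. With P_x we construct a set Γ_x ⊇ ∂P_x, which the successors of x will have to cover. It is a connected finite union of closed axis-parallel segments, and no point lies on more than three of the sets Γ_x of one level.

For x ∈ V_1, let the P_x be distinct axis-parallel squares centered at p and larger than K, and put Γ_x = ∂P_x.

Suppose level i is complete. For y ∈ V_{i+1}, let σ_y be a path that rises from p to a height η_y ∈ (0,1), and then runs to the right until it is beyond all polygons constructed so far. The heights η_y are distinct. Put

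$$G_y=\sigma_y\ \cup\bigcup_{x\text{ a predecessor of }y}\Gamma_x .$$

This set is connected, because σ_y crosses every ∂P_x. A point outside K lies on at most 3Δ+1 ≤ 4Δ of the sets G_y. By compactness, sufficiently small open neighborhoods U_y of the G_y have the same property.

Next we cut the cycles of G_y. Let X_y be the set of all horizontal and vertical coordinates of the endpoints of its segments. Regard G_y as a plane graph whose vertices are its points in the grid X_y × X_y. Between each two consecutive members of X_y, choose a short open interval. Do this for all y ∈ V_{i+1}, in such a way that the closures of the intervals are pairwise disjoint and avoid every X_{y′}.

Choose a spanning tree of G_y. From each edge not in the tree, delete the piece whose varying coordinate lies in a chosen interval. What remains is a compact rectilinear tree G′_y that contains p. By the choice of the intervals, pieces deleted for different nodes y are disjoint.

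Let P_y be the closed ε_y-neighborhood of G′_y in the ℓ_∞ metric. For small ε_y, this is a simple polygon that is contained in U_y and has G′_y in its interior. By avoiding finitely many values of ε_y, we keep its supporting lines distinct from those of all other polygons. Put

$$\Gamma_y=\partial P_y\ \cup\ (G_y\setminus \operatorname{int}P_y)\ \subseteq\ U_y .$$

The second part consists of the middle portions of the deleted pieces. These have their ends on ∂P_y, so Γ_y is connected. A point lies on at most two polygon boundaries, and on a deleted piece for at most one y. It therefore lies on at most three of the sets Γ_y. This completes level i+1. By construction,

$$\Gamma_x\subseteq \operatorname{int}P_y\ \cup\ \Gamma_y\qquad\text{for every successor } y\text{ of }x. \tag{1}$$

For x ∈ V_t, let B_x ⊆ U_x be an open neighborhood of Γ_x, small enough that no point lies in four of these sets. This establishes (b).

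Fix a track γ. Applying (1) repeatedly shows that each ∂P_{x_i} is contained in the union of B_{x_t} and the interiors of P_{x_{i+1}}, …, P_{x_t}. Hence the interiors of P_{x_1}, …, P_{x_t} cover the compact set

$$C_\gamma=(P_{x_1}\cup\dots\cup P_{x_t})\setminus B_{x_t}.$$

Obtain Q_x by moving every edge of P_x inward by ε. There are finitely many tracks, so by the Lebesgue number lemma, for all small ε the polygons of Q_γ cover C_γ for every γ. This gives (c). For small ε we also have (a), and the library is admissible.

Finally, let ν_i bound the number of distinct coordinates of segment endpoints in any Γ_x with x ∈ V_i. Then ν_1 = 2 and |X_y| ≤ Δν_i + 3. Cutting at most triples the number of coordinates, and thickening doubles it. The set Γ_y may also use coordinates from X_y. Thus ν_{i+1} ≤ 7(Δν_i + 3) ≤ 14Δν_i. Each polygon has at most ν_t² ≤ (14Δ)^{2t} vertices. □

## 4. Lower Bounds

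We apply Lemma 1 to a stack of expanders. We use the following form of a theorem of Marcus, Spielman and Srivastava [11]. Throughout, ‖·‖ is the Euclidean norm.

**Lemma 2 ([11])** *For all b ≥ Δ ≥ 3, there is a b × b matrix A, an average of Δ permutation matrices, such that ‖Af‖ ≤ λ‖f‖ for every vector f of mean zero, where λ = 2/√Δ.*

Identify each level with {1, …, b}, and let y ∈ V_{i+1} be a successor of x ∈ V_i when A(x,y) > 0.

Our adversary will choose a track one node at a time, avoiding nodes that earlier probes have touched. It must take care not to be led into a dead end. Call a set F of *marked* nodes *sparse* if it has at most b/16 nodes in each level. Define the *risk* ψ_F and an auxiliary function φ_F from the last level upward. Put ψ_F = 0 on V_t. Put φ_F(x) = 1 if x ∈ F, and φ_F(x) = ψ_F(x) otherwise. For x ∈ V_i with i < t, put

$$\psi_F(x)=g\Bigl(\sum_{y\in V_{i+1}}A(x,y)\,\varphi_F(y)\Bigr),\qquad g(u)=\min\{1,\max\{0,4u-1\}\}.$$

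Both functions take values in [0,1], are monotone in F, and vanish when F is empty.

**Lemma 3** *Let b ≥ Δ ≥ 2^{10}, and let F ⊆ F′ be sparse.*

*(a) If x ∉ V_t and ψ_F(x) < 1, then x has at least Δ/45 successors that are not in F and have ψ_F < 3/4.*

*(b) If F′ ∖ F has at most m nodes in each level, then each level has at most 2^{14}m/Δ nodes with ψ_F < 3/4 and ψ_{F′} = 1.*

**Proof.** (a) We have Σ_y A(x,y)φ_F(y) < 1/2. Hence the successors with φ_F < 3/4 carry more than 1/3 of the weight of row x of A. That row has squared norm at most 1/b + λ² ≤ 5/Δ. By the Cauchy–Schwarz inequality, there are at least (1/9)(Δ/5) such successors.

(b) Note that λ ≤ 1/16. We first show that for any sparse set, in every level,

$$|\operatorname{supp}\psi|\le 8\lambda^2b\le b/32,\qquad |\operatorname{supp}\varphi|\le b/8. \tag{2}$$

This is clear for V_t, and in any level the second bound follows from the first. Suppose (2) holds for V_{i+1}, and let f be the restriction of φ to that level. Its mean μ is at most 1/8, and ‖Af − μ**1**‖² ≤ λ²‖f‖² ≤ λ²b/8. A node of V_i with positive risk has (Af)(x) − μ > 1/8. There are at most 8λ²b such nodes, which proves (2).

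Now let δ_i and ξ_i be the restrictions to V_i of φ_{F′} − φ_F and ψ_{F′} − ψ_F. By monotonicity and (2), they are nonnegative, with supports of size at most b/8 and 8λ²b respectively. In particular, the mean μ of δ_{i+1} is at most √(b/8)·‖δ_{i+1}‖/b.

Since g has slope at most 4, we have ξ_i ≤ 4Aδ_{i+1} pointwise. Split Aδ_{i+1} into its mean and the remainder, and restrict to the support of ξ_i. This gives

$$\|\xi_i\|\le 4\Bigl(\lambda\|\delta_{i+1}\|+\mu\sqrt{8\lambda^2b}\Bigr)\le 8\lambda\|\delta_{i+1}\|\le\tfrac12\|\delta_{i+1}\| .$$

Also ‖δ_i‖ ≤ √m + ‖ξ_i‖, and ξ_t = 0. By downward induction, ‖δ_i‖ ≤ 2√m for all i. Therefore ‖ξ_i‖² ≤ 256λ²m = 2^{10}m/Δ. Each node counted in (b) contributes more than 1/16 to ‖ξ_i‖². □

The bound in (b) is independent of the number of levels and of the number of earlier marks. This is what allows us to match Theorem 2 without losing a logarithmic factor.

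**Theorem 4** *For all integers t ≥ 2 and r ≥ 1, there is an admissible library S of 2^{r+29}r²t² rectilinear polygons with h_t(S) > tr. Each polygon has at most (2^{r+26}r)^{2t} vertices.*

**Proof.** Put Δ = 2^{r+22}r and b = 64trΔ, and take the library of Lemma 1. We give an adversary that answers any tr probes in a way consistent with both P_γ and Q_γ, for some track γ.

The adversary works in t phases of r probes each, and begins with no marked nodes. At the start of phase i, it has chosen x_1, …, x_{i−1}. It also has a set C ⊆ V_i of at least Δ/45 *candidates*. These are unmarked, have risk less than 3/4, and are successors of x_{i−1} if i > 1. In phase 1 we take C = V_1.

During phase i, a probe z is handled as follows.

1. If z ∈ P_{x_j} for some j < i, answer "hit".
2. Otherwise, give the answer that is correct for at least half of the polygons P_x with x ∈ C. Remove from C the candidates for which it is wrong.
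3. In either case, if z ∉ K, mark every node y in a level after i for which z ∈ U_y.

A probe marks at most 4Δ nodes in each level. In total, at most 4Δtr = b/16 nodes per level are marked, so the marked set remains sparse.

At the end of the phase, the number of remaining candidates is at least

$$\frac{\Delta}{45\cdot 2^{r}}=\frac{2^{22}r}{45}>2^{16}r .$$

Suppose i < t. By Lemma 3(b) with m = 4Δr, at most 2^{16}r candidates have reached risk 1 during the phase. Choose as x_i a remaining candidate that has not. Lemma 3(a) then supplies the candidates for phase i+1.

Suppose i = t. The r probes of this phase lie in at most 3r of the sets B_x. Choose as x_t a remaining candidate whose set B_x contains none of them.

Let γ = (x_1, …, x_t). We check that every answer is correct for P_γ. A hit in phase i is witnessed by P_{x_j} for some j ≤ i. Now consider a probe z that was answered "miss" in phase i. It lies outside K, since points of K always receive a hit. It avoids P_{x_j} for j < i by rule 1, and it avoids P_{x_i} by rule 2. It avoids P_{x_j} for j > i by rule 3, because x_j was unmarked at the start of phase j.

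The answers are also correct for Q_γ. Probes in K hit both scenes, by Lemma 1(a). Any other probe before phase t avoids U_{x_t} ⊇ B_{x_t}, because x_t was unmarked. The probes of phase t avoid B_{x_t} by the choice of x_t. So Lemma 1(c) applies.

Thus, in any tree of height at most tr, two disjoint scenes of t models reach the same leaf. That leaf is wrong for one of them. □

A library can be enlarged by adding generic squares around p. This preserves admissibility and cannot decrease h_t, since all the old scenes must still be handled.

**Corollary 1** *H(k) = Θ(√k). Over admissible libraries of k models with at most n ≥ 3k vertices in total, the maximum of h(S) is Θ(min{√k, lg n}).*

**Proof.** The upper bounds are Theorems 1 and 2. For the lower bounds, it suffices to prove the second statement.

If n < k², take any admissible library of k triangles; it needs lg k > (lg n)/2 probes. Otherwise, put r = 1 and t = ⌊min{2^{−15}√k, (lg n)/108}⌋. If t < 2, the claimed bound is a constant. If t ≥ 2, Theorem 4 gives 2^{30}t² ≤ k polygons with h(S) > t, each with at most 2^{54t} ≤ √n vertices. After enlarging the library to k models, there are at most k√n ≤ n vertices. □

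**Corollary 2** *Let t ≥ 2 and k ≥ 2t², and put Λ′ = lg(k/t²). Then*

$$H(k,t)\ge t\,(\Lambda'-2\lg\Lambda'-30).$$

*Consequently, H(k,t) = (1+o(1)) t lg k for t = k^{o(1)}, and H(k,t) = Θ(t lg k) for t ≤ k^{1/2−ε} with ε > 0 fixed.*

**Proof.** Put r = ⌊Λ′ − 2 lg Λ′⌋ − 29. If r < 1, the bound is negative. Otherwise r ≤ Λ′, so 2^{r+29}r²t² ≤ k and Theorem 4 applies. The consequences follow from this bound and Theorem 3, together with H(k,1) = ⌈lg k⌉. □

**Remark.** The libraries that need Ω(√k) probes have exponentially many vertices in √k, and Theorem 1 shows that this is unavoidable. For fixed t, the libraries of Corollary 2 have size polynomial in k.

The adversary of Theorem 4 reacts to the probes, so it says nothing about randomized strategies. For those, we choose the track in advance.

**Theorem 5** *For every k, there is an admissible library of k models on which any randomized strategy that names a present model with probability at least 2/3 in every scene makes Ω((k/lg²k)^{1/3}) probes in the worst case.*

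**Proof.** Given q ≥ 2, let L be the least positive integer with 2^L ≥ 1280q(qL+1). Put b = 2^L, t = qL+1 and Δ = 16, so that λ = 1/2. The library of Lemma 1 has 2tb = O(q³ lg²q) models. We show that q probes do not suffice. The theorem follows by taking q as large as k permits and enlarging the library.

Choose x_1 uniformly, and choose each x_{i+1} according to row x_i of A. Let the scene be P_γ or Q_γ, with equal probability. Conditioned on any initial part of γ, a node at least L steps later takes any given value with probability at most 1/b + λ^L = 2/b.

Fix a deterministic tree of height at most q. Simulate it, answering the j-th probe z_j with "hit" exactly when z_j lies in one of P_{x_1}, …, P_{x_{jL}}. Then z_j depends only on the first (j−1)L nodes of γ.

Call z_j *lucky* if it lies outside K and in U_{x_i} for some i > jL. By Lemma 1(b), this has probability at most t·4Δ·2/b = 128t/b. So the probability that some probe is lucky is at most 128qt/b ≤ 1/10.

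If no probe is lucky, the simulated answers are the true answers for P_γ. Moreover, since t > qL, no probe outside K lies in B_{x_t}, so they are also the true answers for Q_γ. The tree is then right for at most one of the two scenes. Its success probability is thus at most 1/10 + (9/10)(1/2) < 2/3. The same bound holds for any distribution over such trees. □

## 5. Conclusions

Non-degeneracy and a common point guarantee ⌈lg k⌉ probes when one model is present. They still guarantee a sublinear number when the scene is an arbitrary union of models, but that number is Θ(√k). For t = k^{o(1)}, each additional model allowed in the scene costs another (1+o(1)) lg k probes in the worst case, even though only one name is required. We have bounded the heights of the trees only, and have not optimized the constants or considered the time to construct them.

Several questions remain open:

- What is the randomized complexity? Up to logarithmic factors, it lies between k^{1/3} and k^{1/2}.
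- Our bounds differ by more than a constant factor when t = k^{1/2−o(1)} and t = o(√k). Is H(k,t) = Θ(t lg(2 + k/t²)) for all t ≤ √k?
- Does H(k)/√k have a limit?
- How hard is it to compute or approximate h(S) for a given admissible library?
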